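# Multi-Step Inference-time Alignment with Besov Rewards: A Short Proof and a Faster Rate

Claude

*Autonomous unpublished manuscript*

## Abstract

Inference-time alignment can be improved by alternately refitting a neural reward model and updating the policy. Nishikawa & Suzuki (2026) quantify this improvement for rewards in Besov spaces. Their proof develops an approximation theory localized around the optimal responses, together with reward-error bounds that are uniform over prompts. We give a short proof of their main regret theorem that needs neither tool. The argument fixes one prompt and tracks one number, the regret plus a multiple of the coverage. Its only statistical input is the ordinary least-squares rate. It applies to the same algorithm, removes two of the four structural assumptions, and gives a strictly better exponent for every admissible choice of the problem parameters.

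## 1. Introduction

Inference-time alignment uses a learned reward model to select among the responses of a pre-trained policy. Its regret depends on the squared error of the reward model and on how well the policy *covers* the good responses (Huang et al., 2025a). It is therefore natural to repeat the procedure, so that each round starts from a policy with better coverage.

Nishikawa & Suzuki (2026) introduced such a multi-step algorithm for neural reward models. Its regret bound, their Theorem 10, is the main theorem that we reprove. The difficulty is that least squares controls the reward error only *on average* over prompts, whereas the algorithm shrinks its exploration radius for *all* prompts at once. A prompt with a large error may lose sight of its optimal response.

The original proof prevents this by smoothing the reward model until its error is uniform over prompts (their Appendix D). It also shows that estimation becomes faster as the policy concentrates, using spline theory for mixed Besov norms and a localized network construction (their Appendix A). A coupled recursion between error and regret combines these results (their Appendix E). We know of no other proof, and we ask:

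> *Is the ordinary regression rate enough to prove the multi-step regret bound?*

We show that it is. The paper makes three contributions.

1. **A stability lemma in place of uniform error bounds.** We allow a prompt to lose its optimal response. A count over cubes shows that Gaussian mollification then worsens its regularized regret by at most a constant factor.
2. **A linear recursion in place of localized estimation.** The final regret at a prompt is bounded by a weighted sum of the squared reward errors at that prompt. This bound can be averaged directly.
3. **A stronger conclusion.** The exponent improves strictly, and the assumptions on covering numbers of super-level sets and on smoothness of the optimal value are not needed.

### 1.1. Other Related Works

**Regularization and coverage.** Our one-round bound (Lemma 4) adapts the $\chi^2$-regularization argument of Huang et al. (2025a; 2025b). We keep the coverage of the output on the left-hand side, so we prove the bound in full. Lemma 5 is a single-prompt version of Lemma 12 of Nishikawa & Suzuki (2026), and its proof uses their idea. Kim et al. (2026) explain the speed of on-policy preference learning through coverage that improves across rounds. Sriraman & Block (2026) and Hanneke et al. (2026) study inference-time alignment under win-rate and PAC criteria, respectively.

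**Nonparametric optimization and regression.** Shrinking a near-optimal region geometrically is a standard device in noisy optimization (Kleinberg et al., 2008; Minsker, 2013; Wang et al., 2018). The count over cubes in Lemma 6 is modeled on covering arguments for kernel estimates (Györfi et al., 2002, Chapter 5). The regression results that we quote are due to Suzuki (2019) and Schmidt-Hieber (2020), on whose work the original proof also builds.

### 1.2. Notations

Prompts lie in $\Omega_X=[0,1]^{d_X}$ and responses in $\Omega_Y=[0,1]^{d_Y}$. We write $d=d_X+d_Y$, $\Omega=\Omega_X\times\Omega_Y$ and $\Omega_X^{[\eta]}=[\eta,1-\eta]^{d_X}$, and define $\Omega_Y^{[\eta]}$ likewise. Lebesgue measure is $\lambda$, Euclidean balls are $B_2(y,a)$, and $\varphi_a$ is the density of $\mathcal N(0,a^2I)$. We identify a distribution with its density, and $\pi\mid H$ is $\pi$ conditioned on $H$. Constants hidden in $\lesssim$ do not depend on $n$, the round, the prompt or the data.

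## 2. Problem Setting

### 2.1. Inference-time Alignment

The prompt distribution $P_X$ and the reference policy $\pi_{\rm ref}(\cdot\mid x)$ have densities bounded above and below by positive constants. The true reward is $r^\circ:\Omega\to[-R,R]$. An oracle query at $(x,y)$ returns $r^\circ(x,y)$ plus independent centered Gaussian noise of fixed variance, and $n$ queries are available. Put
$$
r^*(x)=\max_y r^\circ(x,y),\qquad \Delta(x,y)=r^*(x)-r^\circ(x,y),\qquad S_\epsilon(x)=\{y\in\Omega_Y:\Delta(x,y)\le\epsilon\},
$$
and let $y^*(x)$ be the maximizer.

**Inference-time Pessimism** (Huang et al., 2025a). At a given prompt, this sampler takes a base density $\nu$, a reward model $f$ with $|f|\le\bar R$, and parameters $\mu>0$ and $N\in\mathbb N$. Write $w_t=(f-t)_+/\mu$. The sampler first draws $N$ points from $\nu$ and finds the threshold $\hat t$ at which the empirical mean of $w_{\hat t}$ is $1$. It then draws $N$ fresh points, accepts each with probability $(f(y)-\hat t)_+/(\bar R-\hat t)$, and returns the first accepted one. If none is accepted, it returns another draw from $\nu$. It makes no oracle queries.

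### 2.2. Besov Spaces and Neural Networks

Let $\ell=\lfloor s\rfloor+1$. Given a norm $\|\cdot\|$ for functions on $\Omega$, let $\omega(f,t)$ be the supremum of the norms of the $\ell$-th order differences of $f$ with step length at most $t$. A difference is set to zero wherever it involves a point outside $\Omega$. The associated Besov norm is
$$\|f\|+\|t^{-s}\omega(f,t)\|_{L^q({\rm d}t/t)}.$$
The $L^p(\Omega)$ norm gives the ordinary Besov space. Nishikawa & Suzuki (2026) use the larger norm $\|\sup_x|f(x,\cdot)|\|_{L^p(\Omega_Y)}$, so their unit ball $U(B^s_{p,q})$ is contained in the ordinary unit ball. We work with the ordinary one.

Let $\Phi=\Phi(L,W,S,B)$ be the class of ReLU networks with depth $L$, width at most $W$, at most $S$ nonzero parameters of magnitude at most $B$, and output clipped to $[-R,R]$. Let $\mathcal M(\iota)$ be its $\iota$-covering number in the supremum norm. Apart from elementary probability inequalities, we quote only three facts.

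- **(F1)** (Suzuki, 2019, Proposition 1 with $r=\infty$.) Let $s>d/p$. For each large $M$ there are $L\simeq\log M$, $W\simeq M$, $S\simeq M\log M$ and $1\le B\le{\rm poly}(M)$ with the following property. Every $f$ in the ordinary Besov unit ball with $|f|\le R$ satisfies $\inf_{f'\in\Phi}\|f'-f\|_\infty\lesssim M^{-s/d}$.
- **(F2)** (Suzuki, 2019, Lemma 3.) For $B\ge1$ and $\iota\in(0,1)$, $\log\mathcal M(\iota)\le2SL\log(B(W+1))+S\log(L/\iota)$.
- **(F3)** (Schmidt-Hieber, 2020, Lemma 4.) Let $P$ be any distribution on $\Omega$, and let $\hat r$ be the least-squares fit in $\Phi$ to oracle values at $m$ i.i.d. points from $P$. If $\iota\in(0,1)$ and $\mathcal M(\iota)\ge3$, then, with a constant independent of $P$,
$$
\mathbb E\|\hat r-r^\circ\|_{L^2(P)}^2\lesssim\inf_{f\in\Phi}\|f-r^\circ\|^2_{L^2(P)}+\frac{\log\mathcal M(\iota)}{m}+\iota .
$$

Clipping increases neither the error in (F1) nor the covering number in (F2).

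## 3. Multi-step Algorithm and its Analysis

**Assumption 1.** *The reward $r^\circ$ lies in the ordinary Besov unit ball, with $p,q\in[1,\infty]$ and $s>d/p$. There are constants $0<\beta\le\gamma$, $\underline c,\overline c,\epsilon_0>0$ and $\eta\in(0,1/2)$ such that, for every $x\in\Omega_X$, we have $y^*(x)\in\Omega_Y^{[\eta]}$ and*
$$
B_2\big(y^*(x),\underline c\,\epsilon^{\gamma/d}\big)\subseteq S_\epsilon(x)\subseteq B_2\big(y^*(x),\overline c\,\epsilon^{\beta/d}\big)\qquad(0<\epsilon\le\epsilon_0).
$$

**Remark.** These are conditions (A1) and (A4) in Assumption 9 of Nishikawa & Suzuki (2026), without their restriction on the range of $\beta$ and $\gamma$. That restriction already forces $s>d/p$. We omit their (A2) and (A3).

We set $D=\Omega_Y^{[\eta/2]}$. The two balls lie in $\mathbb R^{d_Y}$, so their volumes have exponents
$$
g=\gamma d_Y/d,\qquad b=\beta d_Y/d .
$$

### 3.1. Algorithm

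The procedure below is Algorithm 1 of Nishikawa & Suzuki (2026). Its smoothing kernel on $\mathbb R^d$ is $K_h=\sum_{j=1}^{\ell}\binom{\ell}{j}(-1)^{j-1}\varphi_{jh/2}$. Networks are extended by zero outside $\Omega$, and the smoothed networks are bounded by $\bar R=2^\ell R$.

---
**Algorithm 1.** Start from $\pi^{(0)}=\pi_{\rm ref}$, with $T=\lceil\log n\rceil$ and $n_0=\lfloor n/T\rfloor$. For $\tau=1,\dots,T$:

1. Draw $n_0$ pairs from $P_X\otimes\pi^{(\tau-1)}$, and query the oracle at those with $y\in\Omega_Y$.
2. Fit $\hat r_\tau\in\Phi$ to these data by least squares, and put $\tilde r_\tau=K_h*\hat r_\tau$.
3. Put $\nu_\tau(\cdot\mid x)=\pi^{(\tau-1)}(\cdot\mid x)\mid D$.
4. Let $\pi_\tau(\cdot\mid x)$ be the output law of Inference-time Pessimism with inputs $\nu_\tau(\cdot\mid x)$, $\tilde r_\tau(x,\cdot)$, $\mu_\tau$, $N_\tau$.
5. Put $\pi^{(\tau)}(\cdot\mid x)=\kappa_\tau{\rm Unif}(\Omega_Y)+(1-\kappa_\tau)\,\pi_\tau(\cdot\mid x)*\varphi_{\sigma_\tau}$.

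Return $\pi^{(T)}_{\rm Pes}=\pi_T$.

---

**Hyperparameters.** The original theorem leaves the tuning to its proof, and we use our own schedule. In every round, $\Phi$ is the class from (F1) with $M=\lceil n^{d/(2s+d)}\rceil$. The target accuracy is
$$
\delta=\Big(n^{-\frac{2s}{2s+d}}\log^4n\Big)^{\frac1{2+g-b}},
$$
and $n$ is large enough that $1/n\le\delta<1$. For a sufficiently large constant $\Lambda\ge4$, set
$$
\delta_\tau=\min\{1,\Lambda^{T-\tau}\delta\},\qquad \sigma_\tau=\delta_\tau^{\,b/d_Y},\qquad \mu_\tau=\Lambda^{-(1+g+b)}\,\delta_\tau^{\,1+g-b}. \tag{1}
$$
These sequences are non-increasing and at most $1$, with $\delta_0=1$ and $\delta_T=\delta$. The remaining parameters are arbitrary subject to
$$
0\le\kappa_\tau\le\tfrac12,\qquad 0<h\le(BW)^{-L}/n,\qquad N_\tau\ge C_1\mu_\tau^{-1}\log(1/\mu_\tau),
$$
where $C_1$ is a large constant depending only on $\bar R$.

### 3.2. Theoretical Guarantee

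The regret of the output is
$$
\mathcal R=\mathbb E_{x\sim P_X\mid\Omega_X^{[\eta]}}\Big[r^*(x)-\mathbb E_{y\sim\pi^{(T)}_{\rm Pes}(\cdot\mid x)}\,r^\circ(x,y)\Big].
$$

**Theorem 2.** *Under Assumption 1, Algorithm 1 with the hyperparameters above satisfies*
$$
\mathbb E[\mathcal R]\lesssim\Big(n^{-\frac{2s}{2s+d}}\log^4n\Big)^{\frac1{2+g-b}},
$$
*where the expectation is over the training data.*

This contains Theorem 10 of Nishikawa & Suzuki (2026), even without its polylogarithmic factor.

**Corollary 3.** *In addition, let $1+\frac d{2s'}\le\beta\le\gamma\le\frac d{s-d/p}$, where $s'=s\min\{1,p/2\}$. For $\varsigma\in(0,s-d/p)$, define*
$$
u=\frac{2\beta\varsigma}{2s+d}\,\frac\beta\gamma\,\frac{2s'}{2s'+d}\,\frac2{2+\gamma},\qquad u'=\frac{2s'}{2s'+d}\,\frac\beta{2+\gamma}.
$$
*Then $u<1$ and*
$$
\frac1{2+\gamma}\cdot\frac{1+u'}{1-u}<\frac1{2+\gamma-\beta}\le\frac1{2+g-b}. \tag{2}
$$
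*Consequently, for every $\upsilon\in(0,1)$, with probability at least $1-\upsilon$,*
$$
\mathcal R\lesssim\upsilon^{-1}\,n^{-\frac1{2+\gamma}\frac{2s}{2s+d}\frac{1+u'}{1-u}}.
$$

When $\beta=\gamma$, Theorem 2 gives the rate $n^{-s/(2s+d)}\log^2n$. For example, take a quadratic peak with $d=4$, $s=2$ and $p=\infty$. Our exponent is $1/4$, while the earlier one is below $5/24$.

**Proof sketch.** Fix the training data and a prompt $x$, and drop $x$ from the notation. For a density $\pi$ on $D$, define
$$
F_\tau(\pi)=\int_D\Delta\,\pi+\mu_\tau\int_D\frac{\pi^2}{\nu_\tau}.
$$
The first term is the regret of $\pi$, and the second integral is its coverage coefficient with respect to $\nu_\tau$. We track the value achieved, the best value available, and the reward error:
$$
J_\tau=F_\tau(\pi_\tau),\qquad V_\tau=\inf_\pi F_\tau(\pi),\qquad \mathcal E_\tau^2=\int_D(\tilde r_\tau-r^\circ)^2\,\nu_\tau .
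$$
Call round $\tau\ge0$ *on schedule* if $\delta_\tau=1$ or $J_\tau\le\delta_\tau$. The next three lemmas hold for every realization of the data, with constants independent of $\Lambda$.

**Lemma 4** (One round). *For $1\le\tau\le T$, $\;J_\tau\lesssim V_\tau+\mathcal E_\tau^2/\mu_\tau$.*

**Lemma 5** (Progress). *If round $\tau<T$ is on schedule, then $V_{\tau+1}\lesssim\delta_{\tau+1}/\Lambda$.*

**Lemma 6** (Stability). *For $1\le\tau<T$, $\;V_{\tau+1}\lesssim J_\tau$.*

By Lemmas 4 and 5, a prompt stays on schedule until it meets a large reward error. By Lemmas 4 and 6, the resulting loss grows by at most a constant factor per round. The larger regularization in earlier rounds outweighs this growth, and we obtain
$$
J_T\le\delta+C\,\delta^{-(1+g-b)}\sum_{\tau=1}^T2^{\tau-T}\mathcal E_\tau^2. \tag{3}
$$
Since (3) is linear in the squared errors, an average error bound suffices.

**Lemma 7** (Regression). *For $1\le\tau\le T$, $\;\mathbb E\,\mathbb E_{x\sim P_X\mid\Omega_X^{[\eta]}}[\mathcal E_\tau^2(x)]\lesssim n^{-\frac{2s}{2s+d}}\log^4n=\delta^{2+g-b}$.*

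Appendix A gives the complete proofs of the lemmas and of Theorem 2. Appendix B proves Corollary 3.

## 4. Conclusion

The multi-step regret bound follows from improving coverage and the ordinary regression rate. Gaussian mollification preserves the regularized regret up to a constant, so each prompt can be analyzed separately and the errors averaged at the end. Besov smoothness enters the proof of Theorem 2 only through (F1).

**Limitation and future work.** Our guarantee is for schedule (1), and we make no claim about the particular schedule in Appendix E of Nishikawa & Suzuki (2026). Both schedules require knowledge of $s$, $\beta$ and $\gamma$. We also do not claim minimax optimality. Sharper error bounds for concentrated designs could be inserted directly into (3).

## A. Proofs for Section 3

We begin with two observations. First, for all $\epsilon\in(0,1]$,
$$
\lambda(S_\epsilon\cap D)\gtrsim\epsilon^{g},\qquad \operatorname{diam}S_{2\epsilon}\lesssim\epsilon^{b/d_Y}. \tag{4}
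$$
For $\epsilon$ below a small constant, this follows from Assumption 1, because the inner ball then lies in $D$. For larger $\epsilon$, it follows from the monotonicity of $S_\epsilon$ and the boundedness of $\Omega_Y$.

Second, on $D$ we have
$$
0<\pi^{(\tau-1)}\le\nu_\tau\lesssim\pi^{(\tau-1)}. \tag{5}
$$
Indeed, $D$ is a cube of side at least $1/2$. A Gaussian step of scale at most $1$ from any point of $D$ therefore lands in $D$ with probability bounded below. Since $\kappa_\tau\le1/2$ and $\pi_{\rm ref}\gtrsim1$, every $\pi^{(\tau-1)}$ gives $D$ mass $\gtrsim1$.

### A.1. Proof of Lemma 4

Drop the index $\tau$. Write $f=\tilde r$, let $\|\cdot\|$ be the norm of $L^2(\nu)$, and put $m(t)=\int w_t\,\nu$.

**A fixed threshold.** Suppose $m(t)\in[1/2,2]$. Let $w=w_t/m(t)$ and $\mu'=\mu\,m(t)$. Then $\mu'w-f\ge-t$ everywhere, with equality where $w>0$. Hence every density $v\nu$ with $\|v\|<\infty$ satisfies
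$$
\int(\mu'w-f)\,w\nu=-t\le\int(\mu'w-f)\,v\nu .
$$
Substitute $-f=\Delta-r^*-(f-r^\circ)$. The constant $r^*$ cancels. Since $\mu/2\le\mu'\le2\mu$, the Cauchy–Schwarz and AM–GM inequalities give
$$
\begin{aligned}
\int\Delta\,w\nu+\frac\mu2\|w\|^2&\le\int\Delta\,v\nu+2\mu\|w\|\|v\|+\mathcal E\|w\|+\mathcal E\|v\|\\
&\le\int\Delta\,v\nu+\frac\mu4\|w\|^2+9\mu\|v\|^2+\frac{3\mathcal E^2}\mu .
\end{aligned}
$$
Taking the infimum over $v$ yields
$$
F(w\nu)\le36V+12\,\mathcal E^2/\mu. \tag{6}
$$

**The random threshold.** The function $m$ is continuous and non-increasing, with range $[0,\infty)$. Choose $t_-$ and $t_+$ with $m(t_-)=2$ and $m(t_+)=1/2$. Each of $t_-,t_+,\hat t$ is at least $-\bar R-2\mu$, because $w_t>2$ everywhere for smaller $t$. In particular, $0\le w_{t_\pm}\le(2\bar R+2)/\mu$.

If $m(\hat t)>2$, then $\hat t<t_-$, so the empirical mean of $w_{t_-}$ is at most $1$. If $m(\hat t)<1/2$, then the empirical mean of $w_{t_+}$ is at least $1$. By the multiplicative Chernoff bound,
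$$
\mathbb P\big(m(\hat t)\notin[1/2,2]\big)\le2e^{-c\mu N},
$$
where $c>0$ depends only on $\bar R$.

Given $\hat t$, the output of the sampler has density
$$
(1-\rho)\frac{w_{\hat t}\,\nu}{m(\hat t)}+\rho\,\nu,\qquad \rho=\Big(1-\frac{\mu\,m(\hat t)}{\bar R-\hat t}\Big)^N .
$$
If $m(\hat t)\in[1/2,2]$, then (6) applies to the first component, $F(\nu)\le2R+1$, and $\rho\le e^{-c\mu N}$ after decreasing $c$. For any $\hat t$, the output is one of $N+1$ fresh draws from $\nu$. Its conditional density is thus at most $(N+1)\nu$ and has $F$-value at most $2R+N+1$. By the convexity of $F$,
$$
J\le36V+12\,\mathcal E^2/\mu+3(2R+N+1)e^{-c\mu N}.
$$
The last term is $\lesssim\mu^{-1}e^{-c\mu N/2}$, which is at most $\mu$ when $C_1\ge4/c$. Finally, $\mu\le V$, since $\int\pi^2/\nu\ge1$ for every density $\pi$. ∎

### A.2. Proof of Lemma 5

We first show that
$$
\nu_{\tau+1}\gtrsim\delta_\tau^{-b}\quad\text{on }S_{2\delta_\tau}\cap D. \tag{7}
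$$
If $\delta_\tau=1$, then $\pi^{(\tau)}$ is either $\pi_{\rm ref}$ or at least $\frac12\pi_\tau*\varphi_1$. Both are $\gtrsim1$ on $D$, so (5) gives (7).

Otherwise $J_\tau\le\delta_\tau$, and Markov's inequality gives $\pi_\tau(S_{2\delta_\tau})\ge1/2$. By (4), this set has diameter $\lesssim\sigma_\tau$. For $y\in S_{2\delta_\tau}\cap D$ we therefore have
$$
\nu_{\tau+1}(y)\ge\frac12\int_{S_{2\delta_\tau}}\varphi_{\sigma_\tau}(y-z)\,\pi_\tau(z)\,{\rm d}z\gtrsim\sigma_\tau^{-d_Y}=\delta_\tau^{-b}.
$$

Now put $\epsilon=\delta_{\tau+1}/\Lambda\le\delta_\tau$ and evaluate $F_{\tau+1}$ at the uniform density on $S_\epsilon\cap D$. By (4) and (7),
$$
V_{\tau+1}\lesssim\epsilon+\mu_{\tau+1}\,\delta_\tau^{\,b}\,\epsilon^{-g}\le2\delta_{\tau+1}/\Lambda .
$$
The last step uses (1) and $\delta_\tau\le\Lambda\delta_{\tau+1}$. ∎

### A.3. Proof of Lemma 6

We find a set that carries half the mass of $\pi_\tau$ and on which $\nu_{\tau+1}\gtrsim\nu_\tau$.

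Partition $\mathbb R^{d_Y}$ into grid cubes $Q$ of side $\sigma_\tau$, and let $\bar\nu$ equal $\sup_Q\nu_\tau$ on each $Q$. We claim that $\int\bar\nu\le C_2$ for a constant $C_2$. Write $a=\sigma_{\tau-1}\ge\sigma_\tau$. By (5),
$$\nu_\tau\lesssim\mathbb 1_{\Omega_Y}+\pi_{\tau-1}*\varphi_a,$$
where the second term is absent for $\tau=1$. If $y$ and $y'$ lie in the same cube, then $\|y'-z\|_2^2\le2\|y-z\|_2^2+2d_Ya^2$ for all $z$. This implies $\varphi_a(y-z)\le(2e)^{d_Y/2}\varphi_{\sqrt2a}(y'-z)$. Hence
$$
\bar\nu\lesssim\mathbb 1_{[-1,2]^{d_Y}}+\pi_{\tau-1}*\varphi_{\sqrt2a},
$$
which proves the claim.

Let $H$ be the union of the cubes with $\pi_\tau(Q)\ge\frac1{2C_2}\int_Q\bar\nu$. The other cubes have total $\pi_\tau$-mass at most $1/2$, so $\pi_\tau(H)\ge1/2$. For $Q\subseteq H$ and $y\in Q\cap D$,
$$
\nu_{\tau+1}(y)\ge\frac12\int_Q\varphi_{\sigma_\tau}(y-z)\,\pi_\tau(z)\,{\rm d}z\gtrsim\frac{\pi_\tau(Q)}{\lambda(Q)}\gtrsim\bar\nu(y)\ge\nu_\tau(y).
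$$
Since $(\pi_\tau\mid H)\le2\pi_\tau\mathbb 1_H$ and $\mu_{\tau+1}\le\mu_\tau$, we conclude that
$$
V_{\tau+1}\le F_{\tau+1}(\pi_\tau\mid H)\le2\int_D\Delta\,\pi_\tau+4\mu_\tau\int_{H\cap D}\frac{\pi_\tau^2}{\nu_{\tau+1}}\lesssim J_\tau. \qquad∎
$$

### A.4. Proof of Lemma 7

**Smoothing.** Every network in $\Phi$ is $(BW)^L$-Lipschitz on $\Omega$. Any $z\in\Omega_X^{[\eta]}\times D$ is at distance at least $\eta/2$ from the complement of $\Omega$. The zero extension therefore satisfies
$$
|\hat r_\tau(z+v)-\hat r_\tau(z)|\le\big((BW)^L+2R/\eta\big)\|v\|_2\qquad(v\in\mathbb R^d).
$$
Since $\int K_h=1$ and $\int\|v\|_2|K_h(v)|\,{\rm d}v\lesssim h$, we get $|\tilde r_\tau-\hat r_\tau|\lesssim1/n$ on $\Omega_X^{[\eta]}\times D$.

**Least squares.** Condition on the earlier rounds, and let $P=(P_X\otimes\pi^{(\tau-1)})\mid\Omega$. By (5) and the smoothing bound,
$$
\mathbb E_{x\sim P_X\mid\Omega_X^{[\eta]}}[\mathcal E_\tau^2(x)]\lesssim\|\hat r_\tau-r^\circ\|_{L^2(P)}^2+n^{-2}.
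$$
The number $m$ of queried pairs is binomial with $n_0$ trials and success probability $\gtrsim1$, so $\mathbb E[1/(m+1)]\lesssim1/n_0$. Given $m$, these pairs are i.i.d. from $P$. By (F2), $\log\mathcal M(1/n)\lesssim M\log^3n$. Applying (F1) and (F3) with $\iota=1/n$, and the trivial bound $4R^2$ when $m=0$, gives
$$
\mathbb E\|\hat r_\tau-r^\circ\|_{L^2(P)}^2\lesssim M^{-2s/d}+\frac{M\log^3n}{n_0}+\frac1n\lesssim n^{-\frac{2s}{2s+d}}\log^4n. \qquad∎
$$

### A.5. Proof of Theorem 2

Put $Z_\tau=0$ if round $\tau$ is on schedule, and $Z_\tau=J_\tau$ otherwise. Lemmas 4–6 provide a constant $A\ge1$, independent of $\Lambda$, such that
$$
J_\tau\le A\Big(\frac{\delta_\tau}\Lambda+Z_{\tau-1}+\frac{\mathcal E_\tau^2}{\mu_\tau}\Big)\qquad(1\le\tau\le T).
$$
Fix $\Lambda\ge4A$. If round $\tau$ is not on schedule, then $A\delta_\tau/\Lambda\le J_\tau/2$, and this term can be absorbed on the left. In all cases, therefore,
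$$
Z_\tau\le2A\big(Z_{\tau-1}+\mathcal E_\tau^2/\mu_\tau\big).
$$
Iterate from the last round with $\delta_\tau=1$, where $Z_\tau=0$. In every later round, (1) and $g\ge b$ give $\mu_\tau\ge\Lambda^{T-\tau}\mu_T\ge(4A)^{T-\tau}\mu_T$. Thus
$$
J_T\le\delta+Z_T\le\delta+\frac{2A}{\mu_T}\sum_{\tau=1}^T2^{\tau-T}\mathcal E_\tau^2,
$$
which is (3). The regret at $x$ is at most $J_T$. Averaging over $x$ and the data, Lemma 7 yields
$$
\mathbb E[\mathcal R]\lesssim\delta+\delta^{-(1+g-b)}\,\delta^{2+g-b}=2\delta. \qquad∎
$$

## B. Proof of Corollary 3

The second inequality in (2) holds because $g-b=(\gamma-\beta)d_Y/d$. For the first, put
$$
z=\frac d{2s'}=\max\Big\{\frac d{2s},\frac d{sp}\Big\},\qquad t=\frac\beta{2+\gamma}\in(0,1),\qquad a=\frac\beta\gamma\cdot\frac{4\varsigma}{2s+d}.
$$
Then $u=ta/(1+z)$ and $u'=t/(1+z)$, so
$$
(1-u)-(1+u')(1-t)=\frac t{1+z}\,(z+t-a).
$$
Since $(2+\gamma)(1-t)=2+\gamma-\beta$, both $u<1$ and (2) follow once we show that $a<z+t$.

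The hypotheses say that $\gamma\ge\beta\ge1+z$ and $\varsigma<s-d/p\le d/\gamma$. In particular,
$$
1\le\frac d{sp}+\frac d{s\gamma}\le z+\frac{2z}{1+z},\qquad\text{so}\qquad z^2+2z-1\ge0 .
$$
Together with $\frac d{2s+d}\le\frac z{1+z}$, they also give
$$
a<\frac\beta\gamma\cdot\frac{4z}{(1+z)^2},\qquad z+t\ge\frac\beta\gamma\Big(z+\frac\gamma{2+\gamma}\Big)\ge\frac\beta\gamma\Big(z+\frac{1+z}{3+z}\Big).
$$
Hence $a<z+t$ follows from the identity
$$
z+\frac{1+z}{3+z}-\frac{4z}{(1+z)^2}=\frac{(z^2+2z-1)(z^2+4z-1)}{(3+z)(1+z)^2}\ge0 .
$$

Finally, $\mathcal R\ge0$, so Markov's inequality gives $\mathcal R\le\mathbb E[\mathcal R]/\upsilon$ with probability at least $1-\upsilon$. Theorem 2 now yields the stated bound, because the strict inequality in (2) absorbs the logarithmic factor. ∎
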